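\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calT}{{\cal T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Finite--Temperature Joint Source--Channel Decoding\\ Beyond the Ferromagnetic Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary memoryless source with parameter $q$ is sent over a binary symmetric channel and decoded, bit by bit, at temperature $T$. In Merhav's phase diagram for a random code, correct decoding corresponds to the ferromagnetic phase, whose upper boundary tends to $T=1$ at the Shannon limit. We show that a suitable code removes this restriction, with no change in the decoder. If $3/8\le q\le 5/8$, or if $q$ is arbitrary and the channel is sufficiently clean, then at any rate below the Shannon limit one sequence of codes delivers the entire source word reliably at all finite temperatures. If the code may depend on $T$, the Shannon limit is attained at each temperature for $1/5\le q\le 4/5$. For every $q$ and every rate below the limit, all sufficiently high temperatures can be served. Some restriction on $q$ is necessary: for very biased sources near the Shannon limit, there are intermediate temperatures at which every code fails.
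\end{abstract}

\section{Introduction}

The posterior distribution of a message, given the output of a noisy channel, is the Boltzmann distribution of a disordered spin system. This observation of Sourlas \cite{Sourlas} suggests that a decoder can be given a temperature. Ruj\'an's finite--temperature decoder \cite{Rujan} raises the posterior to the power $\beta=1/T$ and estimates each bit by the sign of its thermal average. For a given code, the bit error rate is smallest at $T=1$ \cite{Nishimori}. For a random code, the behavior at other temperatures can be read from Derrida's random energy model (REM) \cite{Derrida}, \cite[Chap.\ 6]{MM}.

Merhav \cite{Merhav08} carried this picture over to joint source--channel coding, where the bias of the source acts as a magnetic field $H$. His phase diagram has a glassy, a paramagnetic and a ferromagnetic phase. The last one, which is the phase of correct decoding, is the region $|H|\ge H_{fg}$, $T<T_{pf}(H)$. The first inequality is Shannon's condition, and no code can avoid it. The second is restrictive: $T_{pf}(H)$ is always finite, and it tends to $1$ at the Shannon limit. An analogous diagram holds for random binning \cite{Merhav15}.

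A closely related line of work studies the decoder that \emph{samples} a message from a tempered or mismatched posterior \cite{SMG}, \cite{Merhav17}, \cite{LCV}. For that decoder the loss at high temperature is unavoidable. Molina and Guill\'en i F\`abregas \cite{MG} determined its capacity for binary input and output alphabets, and for the binary symmetric channel their formula is below the channel capacity at every $T>1$. It is natural to expect the same of the bitwise decoder of \cite{Rujan} and \cite{Merhav08}.

In this work we show that this expectation is wrong. For moderately biased sources, and for all sources when the channel is sufficiently clean, the condition $T<T_{pf}(H)$ can be dropped altogether, so that only Shannon's condition remains. At high temperature the true message carries an exponentially small part of the partition function, whatever the code. The signs of the thermal averages can nevertheless all be correct. We achieve this by assigning codewords to source words that are almost never emitted, in such a way that their contribution to the thermal averages evaluates a good decoder. For very biased sources we prove that this is possible at high temperatures, but not always at intermediate ones. We do not determine the exact region in that case.

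Several ingredients of the construction are borrowed. They are superposition coding \cite{Cover}, covering by random selection \cite{CK}, the use of one remote codeword, as in unequal error protection \cite{BNZ}, and the fact that homogeneous multilinear polynomials are eigenfunctions of the binary symmetric channel \cite[Chap.\ 2]{ODonnell}.

Section 2 fixes the model and recalls the phase diagram of \cite{Merhav08}. Section 3 states the results and reduces the direct part to one proposition. Section 4 constructs the codes and proves that proposition. Section 5 proves the converse for strong fields.

\section{Background}

\subsection{Joint Source--Channel Coding at a Finite Temperature}

Logarithms are natural, and $h(\cdot)$ is the binary entropy function. The source word $\bu\in\{-1,+1\}^N$ has independent components with $\Pr\{u_i=+1\}=q\in(0,1)$. By symmetry, all formulas are written for $q\ge 1/2$. A \emph{code} is any map $\bu\mapsto\bx(\bu)\in\{-1,+1\}^n$, not necessarily one--to--one, where $n=\lfloor N\theta\rfloor$. The codeword is sent over a binary symmetric channel with crossover probability $p\in(0,1/2)$ and capacity $C=\ln 2-h(p)$, and $\by$ is received. Reliable communication, with any decoder, requires
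$$\theta\ge\theta_0=h(q)/C .$$
We use the notation
$$H=\frac12\ln\frac{q}{1-q},\qquad B=\ln\frac{1-p}{p},\qquad \mu=2q-1=\tanh H,\qquad \rho=1-2p=\tanh\frac B2,$$
and, at inverse temperature $\beta$,
$$c=\frac{\beta B}{2},\qquad \rho_\beta=\tanh c,\qquad \Lambda=\ln\cosh c .$$
Up to a factor that does not depend on $\bz$, the quantity $[P(\bz)P(\by|\bx(\bz))]^\beta$ equals the \emph{weight}
$$\omega(\bz)=\exp\Big\{\beta H\sum_i z_i+c\ip{\bx(\bz)}{\by}\Big\}.$$
The finite--temperature decoder of \cite{Merhav08} is therefore
\begin{equation}\label{decoder}
\hat u_i=\mbox{sgn}\,S_i,\qquad S_i=\sum_{\bz\in\{-1,+1\}^N}z_i\,\omega(\bz),\qquad i=1,\ldots,N.
\end{equation}

A sequence of codes, with $N\to\infty$, is \emph{reliable on} a set of inverse temperatures if, with probability tending to one, $u_iS_i>0$ for all $i$ and all $\beta$ in that set simultaneously. It is \emph{reliable at all temperatures} if it is reliable on $[\beta_N,\infty)$ for some sequence $\beta_N\to0$.

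\subsection{The Phase Diagram of a Random Code}

Define
$$\varphi(t)=\ln2-h\Big(\frac{1+t}{2}\Big)=\int_0^t\tanh^{-1}(s)\,ds,\qquad w_\beta(m)=\ln2-\varphi(m)+\beta Hm .$$
The function $w_\beta(m)$ is the exponential rate of the sum of $e^{\beta H\sum_iz_i}$ over the source words of magnetization $m$. Its maximum over $m$ is $\psi_\beta=\ln[2\cosh(\beta H)]$. Note that $C=\varphi(\rho)$, $w_\beta(\mu)=h(q)+\beta H\mu$ and $\psi_1=w_1(\mu)$. Also, for $0<\beta\le1$,
\begin{equation}\label{elem}
\Lambda=\int_0^c\tanh s\,ds\ \ge\ \int_0^c\frac{s\,ds}{\cosh^2s}\ =\ c\rho_\beta-\Lambda\ =\ \varphi(\rho_\beta)\ \ge\ \beta^2C,
\end{equation}
where the last step follows from the substitution $s=\beta s'$.

For a code drawn by fair coin tossing, the weight of the true message has exponential rate $\beta H\mu+\theta c\rho$. In the paramagnetic phase, the total weight of the other messages has rate $\psi_\beta+\theta\Lambda$. The boundary $T_{pf}(H)$ of \cite{Merhav08} is thus given by the solution $\beta<1$ of
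$$\psi_\beta-\beta H\mu=\theta(c\rho-\Lambda).$$
The left side is at least $h(q)$, while $c\rho-\Lambda<C$ for $\beta<1$. Hence $T_{pf}\to1$ as $\theta\downarrow\theta_0$.

\section{Reliable Decoding at High Temperatures}

\subsection{Main Results}

Let
$$r(m)=m\ln2-\varphi(m),\qquad \beta_*=\frac{\varphi(\mu)}{H\mu}\quad(H>0).$$
Then $0<\beta_*<1$, and $w_\beta(0)>w_\beta(\mu)$ if and only if $\beta<\beta_*$. Also $r(\mu)=h(q)-(1-\mu)\ln2<h(q)$.

\begin{theorem}\label{main}
Let $h(q)<\theta C$.
\begin{enumerate}
\item[(a)] There is a sequence of codes that is reliable at all temperatures in each of the following cases:
\begin{enumerate}
\item[(i)] $3/8\le q\le5/8$;
\item[(ii)] $q$ is arbitrary and $p\le p_0(q)$, where $p_0(q)>0$ does not depend on $\theta$;
\item[(iii)] $q\ne1/2$ and $\theta C>\max\{H^2/2,\ r(\mu)/\beta_*^2\}$.
\end{enumerate}
\item[(b)] If $1/5\le q\le4/5$, then for every $\beta>0$ there is a sequence of codes that is reliable on $\{\beta\}\cup[1,\infty)$.
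\item[(c)] For every $q\ne1/2$ and every $\beta_0<\min\{\beta_*,\ 2(\theta-\theta_0)B\rho/H^2\}$, there is a sequence of codes that is reliable on $[\beta_N,\beta_0]\cup[1,\infty)$, with $\beta_N\to0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{converse}
If the bit error rate of the decoder (\ref{decoder}) at inverse temperature $\beta$ tends to zero along some sequence of codes, then
\begin{equation}\label{nec}
(1-q)\ln\cosh(\beta H)\le2[\theta C-h(q)]+2\theta\ln\cosh(\beta B).
\end{equation}
For every $p$ and every $q$ sufficiently close to $1$, there are $\theta>\theta_0$ and $\beta<1$ that violate (\ref{nec}).
\end{theorem}

\noindent{\bf Discussion:} In cases (i) and (ii) of part (a), and in part (b), the threshold on $\theta$ is exactly the Shannon limit $\theta_0$ at every temperature. It cannot be improved.

This is not achieved by enlarging the ferromagnetic phase. For any code, $\omega(\bu)/\sum_{\bz}\omega(\bz)\le\exp\{\beta H\sum_iu_i+\beta Bn-N\ln2\}$. So when $\beta(H\mu+\theta B)<\ln2$, a typical source word has an exponentially small share of the partition function.

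For the parameters in the last sentence of Theorem \ref{converse}, the two theorems together show a re--entrant behavior. Reliable decoding is possible for $T\le1$, impossible for every code at some $T>1$, and possible again for all sufficiently large $T$.

\subsection{Reduction to a General Condition}

All parts of Theorem \ref{main} follow from the next statement.

\begin{proposition}\label{prop}
Fix $\lambda\in[\theta_0,\theta)$, $m\in[0,\mu]$ and $\tau\in(0,1)$ such that
\begin{equation}\label{markrate}
r(m)<\min\{h(q),\ \lambda\varphi(\rho_\tau)\},
\end{equation}
and let $\Gamma_\beta=\lambda\Lambda+2(\theta-\lambda)c\rho$. Let $\calA$ and $\calB$ be compact, possibly empty, subsets of $(0,1]$ such that
\begin{align}
&w_\beta(0)>\max\{w_\beta(m),\ w_\beta(\mu),\ \psi_\beta-\Gamma_\beta\} &&\mbox{for }\beta\in\calA,\label{condA}\\
&\beta\ge\tau,\qquad w_\beta(m)\ge w_\beta(\mu),\qquad w_\beta(m)>\psi_\beta-\Gamma_\beta &&\mbox{for }\beta\in\calB.\label{condB}
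\end{align}
Then there is a sequence of codes, with $N=b^8$ and $b$ running through the even integers, that is reliable on $\calA\cup\calB\cup[1,\infty)$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
In (a) and (c) it suffices to replace $\beta_N$ by an arbitrarily small constant $\alpha>0$. A diagonal choice then lets $\alpha$ tend to zero slowly with $N$.

If $q=1/2$, take $\lambda=\theta_0$, $m=0$, $\tau=\alpha$ and $\calB=[\alpha,1]$. The hypotheses hold because $r(0)=0$, $w_\beta(0)=\psi_\beta$ and $\Gamma_\beta>0$. From now on $q>1/2$.

(a) Suppose that some $\lambda\in[\theta_0,\theta)$ satisfies
\begin{equation}\label{two}
r(\mu)<\lambda\varphi(\rho_{\beta_*}),\qquad \ln\cosh(\beta H)<\lambda\Lambda\quad\mbox{for all }\beta\in(0,1].
\end{equation}
The second inequality gives $w_\beta(0)>\psi_\beta-\Gamma_\beta$ on $(0,1]$. Hence $w_\beta(\mu)>\psi_\beta-\Gamma_\beta$ on $[\beta_*,1]$, and by continuity on $[\tau,1]$ for $\tau$ slightly below $\beta_*$. The proposition then applies with $m=\mu$, $\calA=[\alpha,\tau]$ and $\calB=[\tau,1]$. It remains to verify (\ref{two}).

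In case (iii), take $\lambda$ close to $\theta$, and use (\ref{elem}) and $\ln\cosh s\le s^2/2$.

Case (i) is contained in case (iii). Indeed, for $\mu\le1/4$ we have $H\le0.256$, $h(q)\ge0.661$, $\beta_*\ge\mu/(2H)\ge0.489$ and $r(\mu)\le\mu\ln2-\mu^2/2\le0.143$. Thus both $H^2/2$ and $r(\mu)/\beta_*^2$ are below $h(q)$.

In case (ii), take $\lambda=\theta_0$ and let $p\to0$. Then $\theta_0\varphi(\rho_{\beta_*})\to h(q)>r(\mu)$. Once $B\ge2H$, convexity gives $\Lambda\ge\frac{B}{2H}\ln\cosh(\beta H)$ for all $\beta$, and $\theta_0B/(2H)\to\infty$.

(b) We may assume $\beta<1$. Take $\lambda=\theta_0$, $\tau=\beta$ and $\calB=\{\beta\}$, and let $m$ be the smallest number in $[0,\mu]$ with $w_\beta(m)\ge w_\beta(\mu)$. Then $w_\beta(m)\ge w_\beta(0)$. Since $H^2/2<h(q)$ for $q\le4/5$, (\ref{elem}) gives $w_\beta(0)>\psi_\beta-\Gamma_\beta$. So (\ref{condB}) holds.

By (\ref{elem}), condition (\ref{markrate}) follows from $r(m)<\beta^2h(q)$, which is clear if $m=0$. If $m>0$, then $w_\beta(m)=w_\beta(\mu)$, and $m<\mu$ because $w_\beta'(\mu)<0$. Therefore
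$$\beta H=\frac{\varphi(\mu)-\varphi(m)}{\mu-m}\ge\frac{\mu+m}{2}.$$
With $s=h(q)/(4H^2)$, the inequality of arithmetic and geometric means now gives
$$\beta^2h(q)+\varphi(m)\ \ge\ s(\mu+m)^2+\frac{m^2}{2}\ \ge\ m\Big[2s\mu+2\sqrt{(s\mu)^2+s\mu^2/2}\Big].$$
Both $s\mu$ and $s\mu^2$ decrease with $q$, and at $q=4/5$ the bracket exceeds $0.84>\ln2$. This proves the claim.

(c) Take $\lambda=\theta_0$, $m=\mu$, $\calA=[\alpha,\beta_0]$, $\calB=\emptyset$, and $\tau$ close enough to $1$ for (\ref{markrate}) to hold. On $\calA$ we have $\beta<\beta_*$ and $\Gamma_\beta\ge(\theta-\theta_0)\beta B\rho>\beta^2H^2/2$, so (\ref{condA}) holds.
\end{proof}

\section{The Code and Its Performance}

In this section we prove Proposition \ref{prop}. Typical source words are encoded in short blocks, so that each bit can be recovered from $o(N)$ channel outputs. A small set of source words is arranged in \emph{clusters}, and the contribution of a cluster to $S_i$ has the sign of the block decoder's estimate of $u_i$. We then show that the clusters, together with the true message, outweigh everything else.

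The field causes one difficulty. To be heavy enough, a cluster may need words of positive magnetization $m$, and these push some bits towards $+1$. We concentrate this push on \emph{marked} positions, and use superposition coding to ensure that the dominant clusters mark only positions where $u_i=+1$.

By (\ref{markrate}) we can fix $t\in(0,\rho_\tau]$ such that
$$R=\lambda\varphi(t)\quad\mbox{satisfies}\quad r(m)<R<h(q).$$
Note that $t<\rho$. Fix also a small $\epsilon\in(0,(\theta-\lambda)/3)$, to be specified in Subsection 4.5. The source word is cut into $K=b^7$ blocks $\bu_1,\ldots,\bu_K$ of length $b$. All $o(\cdot)$ terms are deterministic, and they are uniform in $\beta\in\calA\cup\calB\cup\{1\}$.

\subsection{Encoding the Typical Source Words}

Let $\calT$ be the set of $\bz\in\{-1,+1\}^b$ with $|\sum_iz_i-\mu b|\le b^{2/3}$. Let $d$ be the largest even integer not exceeding $mb$, and let $M=\lceil e^{bR}\rceil$. We say that a string \emph{fits} a set of positions if it equals $+1$ on that set.

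\begin{lemma}\label{marks}
For large $b$ there are sets $A_1,\ldots,A_M\subset\{1,\ldots,b\}$ of size $d$, and a map $a:\calT\to\{1,\ldots,M\}$, such that:
\begin{enumerate}
\item[(i)] every $\bz\in\calT$ fits $A_{a(\bz)}$;
\item[(ii)] every index has at most $e^{b[h(q)-R]+o(b)}$ preimages;
\item[(iii)] every string with sum $d$ fits $A_a$ for at most $e^{b[R-r(m)]+o(b)}$ indices $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw the sets independently and uniformly. A string with $j$ plus signs fits a random set with probability
$$\pi(j)=\binom jd\Big/\binom bd=\binom{b-d}{j-d}\Big/\binom bj .$$
This is nondecreasing in $j$, and it equals $e^{-br(m)+o(b)}$ when $j=(b+d)/2+o(b)$. Strings in $\calT$ have $j\ge(b+d)/2-b^{2/3}$. Since $R>r(m)$, the mean $M\pi(j)$ is exponentially large for them and for the strings with sum $d$. By the Chernoff bound and a union bound, there is a choice of sets for which each of these strings fits between $M\pi(j)/2$ and $2M\pi(j)$ of them. This gives (iii).

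Let each $\bz\in\calT$ divide a unit mass equally among the indices that it fits. Exactly a fraction $\pi(j)$ of the strings with $j$ plus signs fit a given set, so each index receives mass at most $2|\calT|/M$. By the integrality of network flows, there is a map $a$ satisfying (i) with at most $\lceil2|\calT|/M\rceil$ preimages per index. This gives (ii).
\end{proof}

Call $\bu$ \emph{ordinary} if all its blocks lie in $\calT$, and let $\ba(\bu)=(a(\bu_1),\ldots,a(\bu_K))$ be its \emph{index vector}. An ordinary word has a \emph{nominal codeword} $\bx^\circ(\bu)$, made of four segments. All random choices below are independent.
\begin{enumerate}
\item \emph{Data}: $K$ blocks of length $k=\lfloor(\lambda+\epsilon)b\rfloor$. For each block $j$ and each index $a$, draw a uniform cloud center $\bv_j(a)\in\{-1,+1\}^k$. For each $\bz\in\calT$, obtain $\bx_j(\bz)$ by multiplying the components of $\bv_j(a(\bz))$ by independent signs of mean $t/\rho$. The $j$th data block of $\bx^\circ(\bu)$ is $\bx_j(\bu_j)$.
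\item \emph{Message check}: $\lfloor\epsilon N\rfloor$ uniform signs, drawn once for each $\bu$.
\item \emph{Index check}: $\lfloor\epsilon N\rfloor$ uniform signs, drawn once for each $\ba\in\{1,\ldots,M\}^K$. The word $\bu$ uses those of $\ba(\bu)$.
\item \emph{Pilot}: the remaining $(\theta-\lambda-3\epsilon)N+o(N)$ symbols, all equal to $+1$.
\end{enumerate}
The \emph{block decoder} $D_j$ maps $\by'\in\{-1,+1\}^k$ to a string $\bz\in\calT$ that maximizes $\ip{\bx_j(\bz)}{\by'}$. It is used only in the design of the code. The actual decoder remains (\ref{decoder}).

\subsection{Clusters}

A cluster is specified by an \emph{anchor} $\bx'\in\{-1,+1\}^n$ and a set $A\subset\{1,\ldots,N\}$ of marked positions. In a \emph{neutral} cluster, $A$ is empty. In a \emph{marked} cluster with index vector $\ba$, the set $A$ consists of the positions $A_{a_j}$ in source block $j$, for every $j$. Let $F_j$ be the set of unmarked positions in source block $j$. Its size is even.

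Reserve $k$ disjoint groups of $b^5$ pilot positions. Let $J_j$ consist of these positions and of the $j$th data block, so that $|J_j|=O(b^6)$. For $\bxi\in\{-1,+1\}^{J_j}$, write $\xi_1,\ldots,\xi_k$ for its data components and $\sigma_l(\bxi)$ for its sum over the $l$th group. Let $s=\lfloor\rho b^5\rfloor$. For $i\in F_j$ define
\begin{equation}\label{poly}
f_i(\by')=\sum_{i'\in F_j}\big[D_j(\by')_i-D_j(\by')_{i'}\big],\qquad
G_i(\bxi)=\sum_{\by'\in\{-1,+1\}^k}f_i(\by')\prod_{l=1}^k\big[\sigma_l(\bxi)+sy'_l\xi_l\big].
\end{equation}
The $k$ factors are linear forms in disjoint sets of variables. Hence $G_i$ is a multilinear polynomial with integer coefficients, homogeneous of degree $k$. Moreover, $\sum_{i\in F_j}G_i=0$.

For each $j$ and each $\bxi\in\{-1,+1\}^{J_j}$, write the integer vector $(G_i(\bxi))_{i\in F_j}$ as a sum of $\frac12\sum_i|G_i(\bxi)|$ differences $\be_i-\be_{i'}$ of unit vectors. For each such difference, draw a pair of source words as follows. The word $\bz$ is uniform among the words that fit $A$, have sum zero on each of $F_1,\ldots,F_K$, and satisfy $z_i=+1$, $z_{i'}=-1$. The word $\bz'$ agrees with $\bz$ on $A\cup\{i,i'\}$ and equals $-\bz$ elsewhere. Then $\bz'$ has the same distribution as $\bz$, both words have sum $|A|$, and
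\begin{equation}\label{pair}
\bz+\bz'=2({\bf 1}_A+\be_i-\be_{i'}).
\end{equation}
Both words receive the same codeword, namely the anchor with its components in $J_j$ replaced by $\bxi$. The cluster consists of all these pairs. It has $e^{O(b^6)}=e^{o(N)}$ words.

Define the \emph{anchor weight} as $\Omega=\exp\{\beta H|A|+c\ip{\bx'}{\by}\}$.

\begin{lemma}\label{cluster}
The total weight of the words of a cluster is at most $\Omega e^{o(N)}$. Suppose in addition that $\bu$ is ordinary and fits $A$, that $D_j(\by_j)=\bu_j$ for every received data block $\by_j$, and that
\begin{equation}\label{ref}
|\sigma_l(\by)-s|\le\frac{s}{2kb},\qquad l=1,\ldots,k.
\end{equation}
Then, for large $b$ and every $i$, the cluster contributes at least $\Omega e^{-o(N)}$ to $u_iS_i$.
\end{lemma}

\begin{proof}
Each codeword of the cluster differs from the anchor in $o(N)$ places. This proves the first claim.

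Let $i\in F_j$. We have $\sum_{\xi=\pm1}e^{c\xi y}=2\cosh c$ and $\sum_{\xi=\pm1}\xi e^{c\xi y}=2y\sinh c$. By (\ref{pair}) and the homogeneity of $G_i$, the contribution of the cluster to $S_i$ is exactly
\begin{equation}\label{eigen}
2\exp\Big\{\beta H|A|+c\sum_{l\notin J_j}x'_ly_l\Big\}\,(2\cosh c)^{|J_j|}\,\rho_\beta^{\,k}\,G_i(\by_{J_j}).
\end{equation}
Its sign does not depend on the temperature.

The set $F_j$ contains at least $(1-q)b-o(b)$ components of $\bu$ of each sign, because $q-m\ge1-q$. Hence $u_if_i(\by_j)\ge2$, whereas $|f_i|\le2b$ everywhere. At $\bxi=\by_{J_j}$, the $l$th factor in (\ref{poly}) is $\sigma_l+s$ if $\by'$ agrees with $\by_j$ in position $l$, and $\sigma_l-s$ otherwise. Separating the term $\by'=\by_j$ and using (\ref{ref}),
$$u_iG_i(\by_{J_j})\ge\prod_{l=1}^k(\sigma_l+s)\cdot\Big\{2-2b\Big[\Big(1+\frac1{2kb}\Big)^k-1\Big]\Big\}>0 .$$
The left side is an integer, so it is at least $1$. The other factors in (\ref{eigen}) multiply to $\Omega e^{o(N)}$, which settles the unmarked positions.

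If $i\in A$, then $u_i=+1$, and every word of the cluster has $z_i=+1$. The contribution is then the total weight of the cluster, which is at least the absolute value of (\ref{eigen}).
\end{proof}

\subsection{The Complete Code}

Choose a finite subset of $\calA$ and one of $\calB$, each with $O(N)$ points and each within distance $1/N$ of every point of its set. Together with $\beta=1$, they form the \emph{grid}. Let $\delta_N\to0$ be specified below. We draw two families of clusters. All anchors are $+1$ on the pilot segment.
\begin{itemize}
\item There are $\lfloor e^{N(\ln2-\delta_N)}\rfloor$ neutral clusters. Their anchors are uniform on the first three segments.
\item If $\calB\neq\emptyset$, there are $\lfloor e^{N[\ln2-\varphi(m)-R-\delta_N]}\rfloor$ marked clusters for each index vector $\ba$. For each of them, pick a grid point $\beta'\in\calB$ uniformly and let $\kappa=t/\rho_{\beta'}\in(0,1]$. The data segment of the anchor is $(\bv_1(a_1),\ldots,\bv_K(a_K))$, multiplied componentwise by independent signs of mean $\kappa$. Its message check is uniform, and its index check is that of $\ba$.
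\end{itemize}
All pairs of source words are drawn independently. A cluster is \emph{discarded} if one of its words is drawn more than once in the whole procedure.

The code is now defined as follows. The words of the surviving clusters receive the codewords described in Subsection 4.2. The other ordinary words receive their nominal codewords. All remaining words are mapped to $(-1,\ldots,-1)$.

We check that few clusters are lost. Fix a source word. A neutral draw hits it with probability at most $e^{-N\ln2+o(N)}$. A marked draw hits it with probability at most $e^{-N(1-m)\ln2+o(N)}$, and by Lemma \ref{marks}(iii) this can happen for at most $e^{N[R-r(m)]+o(N)}$ index vectors. Since $\ln2-\varphi(m)-r(m)=(1-m)\ln2$, the expected number of draws that hit the word is at most $e^{-N\delta_N+o(N)}$. The $o(N)$ term does not depend on $\delta_N$, and a cluster has $e^{o(N)}$ words.

We let $\delta_N\to0$ so slowly that each cluster is discarded, and each fixed source word is drawn, with probability at most $N^{-2}$. These bounds hold conditionally on all nominal codewords and anchors.

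\subsection{The Contributions to the Partition Function}

We average over the code, the source and the channel. With probability tending to one, $\bu$ is ordinary and belongs to no cluster. We may therefore carry out the analysis with $\by$ generated from $\bx^\circ(\bu)$. By Hoeffding's inequality, the following also hold with probability tending to one:
\begin{itemize}
\item in every data block, $\ip{\bx_j(\bu_j)}{\by_j}$ is within $b^{2/3}$ of $\rho k$, and $\ip{\bv_j(a(\bu_j))}{\by_j}$ is within $b^{2/3}$ of $tk$;
\item in each of the other three segments, the empirical correlation of $\bx^\circ(\bu)$ and $\by$ is $\rho+o(1)$;
\item the sum of $\by$ over the first three segments is $o(N)$, and (\ref{ref}) holds.
\end{itemize}
From now on we condition on $\bu$, on its cloud centers and nominal codeword, and on $\by$, and we assume these properties.

Let
$$g(\gamma)=\frac{1+t}{2}\ln(1+\gamma)+\frac{1-t}{2}\ln(1-\gamma).$$
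Then $g(\gamma)\le\varphi(t)$, with equality only at $\gamma=t$. For a data block $\bx$, we have
\begin{equation}\label{three}
\frac1k\ln\bE\,e^{c\ip{\bx}{\by_j}}=o(1)+
\begin{cases}
c\rho&\mbox{if $\bx$ is the transmitted block,}\\
\Lambda+g(\kappa\rho_\beta)&\mbox{if $\bx$ is the true cloud center times fresh signs of mean $\kappa$,}\\
\Lambda&\mbox{if $\bx$ is uniform, as it is in any other cloud.}
\end{cases}
\end{equation}
Put $\Delta=c\rho-\Lambda$. By (\ref{elem}), $\Delta>0$ for $\beta\in(0,1]$, and $\Delta=C$ at $\beta=1$.

Apply (\ref{three}) at $\beta=1$, together with Lemma \ref{marks}(ii) and Markov's inequality. The block decoder $D_j$ errs with probability at most
$$\exp\{b[h(q)+\epsilon\varphi(t)-(\lambda+\epsilon)C]+o(b)\}.$$
This is exponentially small in $b$, since $h(q)\le\lambda C$ and $\varphi(t)<C$. So all $K$ block decoders are correct with probability tending to one, and Lemma \ref{cluster} applies to every cluster whose marks $\bu$ fits.

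We say that a quantity has \emph{level} $E$ if it equals
$$\exp\{N[E+(\lambda+3\epsilon)\Lambda+(\theta-\lambda-3\epsilon)c\rho]+o(N)\}.$$
The weight of the true message has level
$$E_c=\beta H\mu+(\lambda+3\epsilon)\Delta .$$

\begin{lemma}\label{upper}
With probability tending to one, for all $\beta\in\calA\cup\calB\cup\{1\}$, the total weights of the following classes have at most the indicated levels:
\begin{align*}
&\mbox{neutral clusters:}&E_0&=w_\beta(0),\\
&\mbox{marked clusters with $\ba=\ba(\bu)$:}&E_1&=w_\beta(m)+\epsilon\varphi(t)+\epsilon\Delta,\\
&\mbox{other marked clusters:}&E_2&=w_\beta(m)+\epsilon\varphi(t),\\
&\mbox{other ordinary words:}&E_3&=\max\{E_c-\epsilon\Delta,\ E_3'\},\\
&\mbox{remaining words:}&E_4&=\psi_\beta-(\lambda+3\epsilon)\Lambda-2(\theta-\lambda-3\epsilon)c\rho,
\end{align*}
where $E_3'=w_\beta(\mu)+\epsilon\Delta+\max\{0,\ (\lambda+\epsilon)g(t\rho_\beta/\rho)-R\}$.
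\end{lemma}

\begin{proof}
We first bound expectations. By Lemma \ref{cluster}, a cluster may be replaced by its anchor weight. The value $E_0$ is then immediate. The value $E_1$ follows from the second line of (\ref{three}), from $g\le\varphi(t)$, and from $(\lambda+\epsilon)\varphi(t)-R=\epsilon\varphi(t)$. Its term $\epsilon\Delta$ comes from the matching index check.

For $E_2$, fix $\kappa$ and sum over all index vectors. The expectation of the data factor is a product over the blocks. Each block contributes at most $e^{k\Lambda+o(b)}(e^{k\varphi(t)}+M)$, which is of the same exponential order as the bound for the true index alone. When $\ba\ne\ba(\bu)$, the index check is independent of $\by$, so the term $\epsilon\Delta$ is absent.

For $E_3$, sum over the nominal codewords of all ordinary words other than $\bu$. Each block contributes at most
$$e^{o(b)}\Big[e^{kc\rho}+e^{b[h(q)-R]+k[\Lambda+g(t\rho_\beta/\rho)]}+e^{bh(q)+k\Lambda}\Big].$$
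The message check contributes $e^{\epsilon N\Lambda+o(N)}$, the index check at most $e^{\epsilon Nc\rho+o(N)}$, and the field $e^{N\beta H\mu+o(N)}$. The first term in the bracket leads to $E_c-\epsilon\Delta$, and the other two to $E_3'$.

The bound $E_4$ is deterministic. It follows from $\sum_{\bz}e^{\beta H\sum_iz_i}=e^{N\psi_\beta}$ and $\sum_ly_l=N(\theta-\lambda-3\epsilon)\rho+o(N)$.

By Markov's inequality, with probability $1-O(1/N)$ none of these sums exceeds $N^2$ times its expectation at any grid point. Changing $\beta$ by at most $1/N$ changes every weight by a bounded factor, so the bounds extend from the grid to all the stated $\beta$.
\end{proof}

Call the true message, the surviving neutral clusters, and the surviving marked clusters with $\ba=\ba(\bu)$ the \emph{helpful} terms. By Lemmas \ref{marks}(i) and \ref{cluster}, each of them contributes a positive amount to every $u_iS_i$.

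\begin{lemma}\label{lower}
With probability tending to one, for every $i$, the helpful contribution to $u_iS_i$ has level at least $\max\{E_c,E_0\}$ for all $\beta\in\calA$, and at least $\max\{E_c,E_1\}$ for all $\beta\in\calB$.
\end{lemma}

\begin{proof}
By Lemma \ref{cluster}, it suffices to bound the sum of $\omega(\bu)$ and the helpful anchor weights. As before, it suffices to do so on the grid. The true message supplies the level $E_c$.

Let $\beta\in\calB$ be a grid point. A marked cluster with $\ba=\ba(\bu)$ has $\kappa=t/\rho_\beta$ with probability at least a constant times $1/N$. Given this value of $\kappa$, let $X$ be the inner product of its anchor with $\by$ over the first two segments. By (\ref{three}),
\begin{equation}\label{mgf}
\bE\,e^{cX}=\exp\{N[(\lambda+2\epsilon)\Lambda+(\lambda+\epsilon)\varphi(t)]+o(N)\}.
\end{equation}
Tilt the distribution of the anchor by $e^{cX}$. Its components remain independent. In the message check, the tilted mean of $x'_ly_l$ is $\rho_\beta$. In a data position where the true cloud center times $y_l$ equals $\zeta\in\{-1,+1\}$, the tilted mean is $(\rho_\beta+\kappa\zeta)/(1+t\zeta)$. The fraction of such positions is $(1+t\zeta)/2+o(1)$. Hence the tilted mean of $X$ is $N(\lambda+2\epsilon)\rho_\beta+o(N)$, and its tilted variance is at most $n$.

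Call the anchor \emph{close} if it has this value of $\kappa$ and $X$ is within $2\sqrt n$ of the tilted mean. The weight of a close anchor has level
$$E'=\beta Hm+(\lambda+2\epsilon)(c\rho_\beta-\Lambda)+\epsilon\Delta\ \le\ E_c,$$
where we used $m\le\mu$ and $\rho_\beta\le\rho$. By Chebyshev's inequality, the tilted probability of closeness is at least $3/4$. Undoing the tilt with (\ref{mgf}), the expected number of close anchors is
$$\nu=e^{N(E_1-E')+o(N)}.$$

If $\nu<N^2$, then $E_1\le E_c+o(1)$, and the true message suffices. If $\nu\ge N^2$, the number of close anchors is binomial, so it is at least $\nu/2$ with probability at least $1-4N^{-2}$. By Markov's inequality, at least half of the corresponding clusters survive with probability at least $1-2N^{-2}$. Their anchor weights then add up to level at least $E_1$. A union bound over the grid completes the proof for $\calB$.

For $\beta\in\calA$, apply the same argument to the neutral anchors, with $X$ taken over the first three segments. Every tilted mean is now $\rho_\beta$, a close anchor has level $E'=(\lambda+3\epsilon)(c\rho_\beta-\Lambda)\le E_c$, and $\nu=e^{N(E_0-E')+o(N)}$.
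\end{proof}

\subsection{Proof of Proposition \ref{prop}}

The terms that are not helpful contribute to $S_i$ at most their total weight, in absolute value. This weight has level at most $\max\{E_2,E_3,E_4\}$.

As $\epsilon\to0$, uniformly in $\beta\in(0,1]$,
$$E_2\to w_\beta(m),\qquad E_3'\to w_\beta(\mu),\qquad E_4\to\psi_\beta-\Gamma_\beta .$$
By (\ref{condA}), (\ref{condB}) and compactness, we can fix $\epsilon$ so that $\max\{E_2,E_3',E_4\}<E_0$ on $\calA$, and $E_4<w_\beta(m)<E_1$ on $\calB$. The remaining entry of $E_3$, namely $E_c-\epsilon\Delta$, is always below $E_c$.

At $\beta=1$ we have $w_1(\cdot)\le\psi_1=H\mu+h(q)\le H\mu+\lambda C$. Thus each of $E_0,E_1,E_2,E_3',E_4$ is at most $H\mu+(\lambda+2\epsilon)C$, which is below $E_c$.

On $\calB$ we have $E_2<E_1$. If $\beta\in\calB$ and $\beta<1$, then $g(t\rho_\beta/\rho)<\varphi(t)$, and so
$$E_3'<w_\beta(\mu)+\epsilon\Delta+\epsilon\varphi(t)\le E_1 .$$

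We conclude that $\max\{E_2,E_3,E_4\}$ is strictly below $\max\{E_c,E_0\}$ on $\calA$, and strictly below $\max\{E_c,E_1\}$ on $\calB$. All levels are continuous in $\beta$, so the gaps are bounded away from zero. By Lemmas \ref{upper} and \ref{lower}, with probability tending to one, $u_iS_i>0$ for all $i$ and all $\beta\in\calA\cup\calB$.

The comparison at $\beta=1$ also gives $\sum_{\bz\ne\bu}\omega(\bz)/\omega(\bu)<1$ at that temperature. Passing to $\beta>1$ raises each ratio to the power $\beta$, which can only decrease it. So $u_iS_i>0$ for all $\beta\ge1$ as well.

The probability of failure, averaged over the random code, therefore tends to zero. For each $N$, some code is at least as good as the average. \hfill$\Box$

\section{A Converse for Strong Fields}

We now prove Theorem \ref{converse}. The idea is that a bit can be decoded as $-1$ only if the channel output overcomes the field at that position, and the channel can do this only to a limited extent.

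Let $P_\beta$ be the product distribution proportional to $e^{\beta H\sum_iz_i}$. Let
$$Q_{\by}(\bz)=\frac{P_\beta(\bz)e^{c\ip{\bx(\bz)}{\by}}}{\sum_{\bz'}P_\beta(\bz')e^{c\ip{\bx(\bz')}{\by}}}$$
be the Boltzmann distribution. Put ${\cal D}=\bE\,D(Q_{\by}\|P_\beta)$, where $D(\cdot\|\cdot)$ is relative entropy and the expectation is over the channel output.

If the bit error rate vanishes, the expected number of positions with $S_i\le0$ is at least $N(1-q)-o(N)$. At such a position, the marginal of $Q_{\by}$ gives probability at most $1/2$ to $+1$. Its relative entropy with respect to the marginal of $P_\beta$ is therefore at least $\ln\cosh(\beta H)$. Since $P_\beta$ is a product distribution,
\begin{equation}\label{Dlow}
{\cal D}\ge N(1-q)\ln\cosh(\beta H)-o(N).
\end{equation}

Let ${\cal D}_0$ be the relative entropy of the channel output with respect to the uniform distribution. By Fano's inequality, applied to each bit,
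\begin{equation}\label{D0}
{\cal D}_0=nC-I(\bu;\by)\le N[\theta C-h(q)]+o(N).
\end{equation}
Given $\by$, draw $\bz$ from $Q_{\by}$. Let $\bar\bx\in[-1,1]^n$ be the mean codeword under $P_\beta$. Jensen's inequality, applied to the denominator of $Q_{\by}$, gives
$${\cal D}\le c\,\bE\ip{\bx(\bz)}{\by}-c\,\bE\ip{\bar\bx}{\by}.$$
We bound both terms by the inequality $\bE_Qf\le D(Q\|P)+\ln\bE_Pe^f$. As reference measure $P$ we take the product of $P_\beta$ and the uniform distribution for the first term, and the uniform distribution for the second. This gives
$$2c\,\bE\ip{\bx(\bz)}{\by}\le{\cal D}+{\cal D}_0+n\ln\cosh(2c),\qquad
-2c\,\bE\ip{\bar\bx}{\by}\le{\cal D}_0+n\ln\cosh(2c).$$
Adding them, we obtain ${\cal D}\le2{\cal D}_0+2n\ln\cosh(\beta B)$. Together with (\ref{Dlow}) and (\ref{D0}), this proves (\ref{nec}).

Finally, fix $p$ and let $q\to1$. Then $H\to\infty$ and $h(q)/[(1-q)H]\to2$, so eventually $(1-q)H^2>2\theta_0B^2$. Comparing the terms of order $\beta^2$ shows that (\ref{nec}) then fails at $\theta=\theta_0$ for all small $\beta$. For any such $\beta$, it also fails for all $\theta$ slightly above $\theta_0$. \hfill$\Box$

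\begin{thebibliography}{99}

\bibitem{Sourlas}
N.~Sourlas, ``Spin--glass models as error--correcting codes,'' {\it Nature}, vol.~339, pp.~693--695, 1989.

\bibitem{Rujan}
P.~Ruj\'an, ``Finite temperature error--correcting codes,'' {\it Phys.\ Rev.\ Lett.}, vol.~70, pp.~2968--2971, 1993.

\bibitem{Nishimori}
H.~Nishimori, ``Optimum decoding temperature for error--correcting codes,'' {\it J.\ Phys.\ Soc.\ Japan}, vol.~62, pp.~2973--2975, 1993.

\bibitem{Derrida}
B.~Derrida, ``Random--energy model: an exactly solvable model of disordered systems,'' {\it Phys.\ Rev.\ B}, vol.~24, pp.~2613--2626, 1981.

\bibitem{MM}
M.~M\'ezard and A.~Montanari, {\it Information, Physics, and Computation}, Oxford University Press, 2009.

\bibitem{Merhav08}
N.~Merhav, ``The random energy model in a magnetic field and joint source--channel coding,'' {\it Physica A}, vol.~387, 2008; arXiv:0803.2789.

\bibitem{Merhav15}
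N.~Merhav, ``Statistical physics of random binning,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~61, 2015; arXiv:1411.3857.

\bibitem{SMG}
J.~Scarlett, A.~Martinez and A.~Guill\'en i F\`abregas, ``The likelihood decoder: error exponents and mismatch,'' {\it Proc.\ IEEE Int.\ Symp.\ Inform.\ Theory}, 2015.

\bibitem{Merhav17}
N.~Merhav, ``The generalized stochastic likelihood decoder: random coding and expurgated bounds,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~63, 2017.

\bibitem{LCV}
J.~Liu, P.~Cuff and S.~Verd\'u, ``On $\alpha$--decodability and $\alpha$--likelihood decoder,'' {\it Proc.\ 55th Allerton Conf.}, 2017.

\bibitem{MG}
F.~Molina and A.~Guill\'en i F\`abregas, ``Mismatch capacity under stochastic decoding,'' arXiv:2604.17964, 2026.

\bibitem{Cover}
T.~M.~Cover, ``Broadcast channels,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~18, pp.~2--14, 1972.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, {\it Information Theory: Coding Theorems for Discrete Memoryless Systems}, Academic Press, 1981.

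\bibitem{BNZ}
S.~Borade, B.~Nakibo\u{g}lu and L.~Zheng, ``Unequal error protection: an information--theoretic perspective,'' {\it IEEE Trans.\ Inform.\ Theory}, vol.~55, pp.~5511--5539, 2009.

\bibitem{ODonnell}
R.~O'Donnell, {\it Analysis of Boolean Functions}, Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
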